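# Secure Deterministic Identification with Feedback When the Wiretapper Learns a Few Bits About the Sensed State

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic encoder with private noiseless feedback can achieve secure identification at the non-secure capacity, provided that the main channel has positive capacity and the private feedback entropy is positive. Its secrets come from the channel, and often from the very state that it senses. We ask how much the wiretapper may learn about that state. She receives an arbitrary $\ell$-bit function of the state sequence of length $n$.

Under the two assumptions above and a symbol-wise sensing constraint, every finite channel falls into one of four explicit classes. Positive identification rates are excluded by one bit, by $\log n$ bits, by a linear number of bits, or by no amount of state information. In the logarithmic class, the optimal total-variation leakage at fixed error and fixed rate below capacity is of order $\min\{1,\sqrt{2^\ell/n}\}$, although a single bit already makes the secure transmission capacity zero. In the linear class, if the wiretapper's transition probabilities are positive, we determine the capacity for every side-information rate except one. It can lie strictly between zero and the non-secure capacity.

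## I. Introduction

In identification (ID), introduced by Ahlswede and Dueck [1], the receiver only tests whether a given identity was sent, and the number of identities can be doubly exponential in the blocklength. With noiseless feedback, a deterministic encoder attains this growth by using the channel output as common randomness [2]. Ahlswede and Zhang [3] showed that the secure ID capacity of a wiretap channel is either zero or the non-secure capacity. Ahlswede and Cai [4] treated wiretap channels with secure feedback.

Gholamian, Zhao, Deppe, Boche and Schaefer [5] recently studied a transmitter that has no local randomness and also senses the channel state. They showed that secrecy costs no ID rate if the main channel has positive capacity and the feedback has positive entropy given the wiretapper's output. Their code extracts a key from the feedback and uses it to pad a short tag.

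In sensing applications the state describes an environment that others can observe too. If the legitimate output is a function of the input and the state, each key bit in [5] is a function of the state sequence. One bit from a nearby observer can then expose a bit of the tag. Is this a weakness of one construction, or of all deterministic codes? More generally, how many bits about the state can secure ID tolerate?

We answer this question for every channel that satisfies the two hypotheses of [5]. There are exactly four possibilities (Theorem 1). For instance, on Wyner's binary symmetric wiretap channel [6], with the main-channel noise as the state, the full ID capacity survives $\ell_n$ bits if $\log n-\ell_n\to\infty$. Otherwise the capacity is zero. This threshold comes from a square-root law for the optimal leakage (Theorem 2). In another class, state information is traded continuously against ID rate, so the all-or-nothing behavior of [3], [5] fails (Theorem 3).

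To our knowledge, this question has not been studied. Loyka and Merhav [7] consider rate-limited descriptions of the noise that are sent to help the legitimate parties. The closest ideas come from cryptography. With an independent seed, bounded information about a source is handled by privacy amplification [8], as in the bounded-storage model [9]. Without a seed, imperfect randomness does not permit encryption when the ciphertext is observed without noise [10], [11]. Our one-bit attack adapts the hashing proof of that fact by Dodis and Yao [12]. The logarithmic class lies between these situations: there is no independent seed, but the wiretapper's noise can hide a few symbols. Its analysis uses Witsenhausen's spectral method [13] and a form of the standard influence bound for smoothed functions [14]. The formula in the linear class is related to coding for computing [15], [16].

Section II gives the model and the results. Section III proves the converses. Sections IV and V contain the code constructions, and Section VI concludes.

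## II. System Models and Main Results

We use the channel model of [5]. All alphabets are finite, and logarithms are to base two. The states $S_t$ are i.i.d. with law $P_S$, and $p_*:=\min_sP_S(s)>0$. The channel $P_{YZ|XS}$ is memoryless, with marginals $W_S$ at the legitimate receiver and $V_S$ at the wiretapper. Their state averages are $W$ and $V$. The output $Y_t$ is fed back privately and without noise.

Let $d_S^*(x)$ be the least expected distortion in estimating $S$ from $Y$ when $x$ is sent. The sensing constraint restricts every input to
$$\mathcal X_D=\{x:d_S^*(x)\le D\}.$$
All inputs below belong to $\mathcal X_D$. Inputs with the same $P_{YZ|X=x,S=s}$ for every $s$ are treated as one symbol. **Throughout, we assume the hypotheses of [5]:**
$$\max_{P_X}I(X;Y)>0,\qquad H_{\rm priv}:=\max_{x}H(Y|Z,X=x)>0.\tag{1}$$
The non-secure deterministic ID capacity with feedback is then $C_{\rm ID}=\max_xH(Y|X=x)$ [2].

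We add a helper who sees $S^n$ and sends $\ell\ge1$ bits to the wiretapper.

**Definition 1.** An $(n,N,\epsilon,\delta,\ell)$ code consists of deterministic feedback strategies $f_i^t:\mathcal Y^{t-1}\to\mathcal X_D$ and decoding regions $\mathcal D_i\subseteq\mathcal Y^n$, for $i=1,\dots,N$. Let $P_i$ be the law induced by $f_i$. For all $i\ne j$ we require
$$P_i(\mathcal D_i^c)\le\epsilon,\qquad P_i(\mathcal D_j)\le\epsilon,$$
and, for every $\phi:\mathcal S^n\to\{0,1\}^\ell$, with $L=\phi(S^n)$,
$$\|P_{L,Z^n|i}-P_{L,Z^n|j}\|_{\rm TV}\le\delta.\tag{2}$$
The rate is $\frac1n\log\log N$, and $\delta$ is the leakage.

The function $\phi$ may depend on the code and on the pair being tested, but the helper does not know which identity is sent. By convexity, (2) still holds if the helper and the wiretapper share independent randomness.

**Definition 2.** Given a sequence $\boldsymbol\ell=(\ell_n)$, a rate $R$ is achievable if, for every $\lambda>0$ and all large $n$, there is an $(n,N,\lambda,\lambda,\ell_n)$ code of rate at least $R$. The capacity $C(\boldsymbol\ell)$ is the supremum of $0$ and the achievable rates.

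Clearly $C(\boldsymbol\ell)\le C_{\rm ID}$.

Join two pairs in $\mathcal X_D\times\mathcal S$ if some wiretapper output is possible under both. Let $\kappa(x,s)$ be the connected component of $(x,s)$, as in [17]. The output $Z_t$ determines $\kappa(X_t,S_t)$.

**Definition 3.** The channel is called

1. *immune* if $H(Y|S,Z,X=x)>0$ for some $x$, or if there are $x\ne x'$ with $V_S(\cdot|x,s)=V_S(\cdot|x',s)$ for all $s$;
2. *linear* if it is not immune and $H(Y|S,X=x)>0$ for some $x$.

In the remaining cases $Y=g(X,S)$ for a function $g$. The channel is then called

3. *logarithmic* if there are $x_0,x_1$ with $\kappa(x_0,s)=\kappa(x_1,s)$ for all $s$ and $g(x_0,s)\ne g(x_1,s)$ for some $s$;
4. *fragile* otherwise.

Thus a channel is immune as soon as the legitimate output contains noise that $(X,S,Z)$ does not determine. Every non-immune channel has the form $Y=g(X,S,Z)$ and satisfies
$$\gamma:=\min_{x\ne x'}\|P_{SZ|X=x}-P_{SZ|X=x'}\|_{\rm TV}>0.\tag{3}$$

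**Theorem 1.** Under (1), the following statements hold.

1. If the channel is immune, then $C(\boldsymbol\ell)=C_{\rm ID}$ for every $\boldsymbol\ell$.
2. If it is linear and $\ell_n/n\to\rho$, then $C(\boldsymbol\ell)$ equals $C_{\rm ID}$ for $\rho=0$, is positive for $\rho<H_{\rm priv}$, and is zero for $\rho>H(S)$.
3. If it is logarithmic, then $C(\boldsymbol\ell)=C_{\rm ID}$ when $2^{\ell_n}/n\to0$, and $C(\boldsymbol\ell)=0$ otherwise.
4. If it is fragile, then $C(\boldsymbol\ell)=0$ already for $\ell_n=1$.

The next two theorems refine the middle cases.

**Theorem 2.** Assume (1), let the channel be logarithmic, and fix $0<R<C_{\rm ID}$ and $0<\epsilon<1/2$. Let $\delta^*(n,\ell)$ be the least leakage of a code with rate at least $R$ and errors at most $\epsilon$. There are $c_1,c_2>0$ such that, for all large $n$ and all $\ell\ge1$,
$$c_1\min\Big\{1,\sqrt{2^\ell/n}\Big\}\le\delta^*(n,\ell)\le c_2\min\Big\{1,\sqrt{2^\ell/n}\Big\}.$$
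The lower bound holds for every code with $N\ge2$ and errors at most $\epsilon$. A single code attains the upper bound for all $\ell$.

For a linear channel, extend $g$ arbitrarily to triples of probability zero. Let $A=g(\cdot,S,\cdot)$ be the map from $(x,z)$ to $y$ that the state selects. It is a function of $S$. For $\Theta\in\{Y,A\}$, define
$$\mathcal R_\Theta(\rho)=\max\{H(Y|X):H(\Theta|X,Z)\ge\rho\}.$$
The maximum is over laws of $X$ on $\mathcal X_D$, with $X$ independent of $S$. It is zero if no law is feasible.

**Theorem 3.** Assume (1), let the channel be linear, and let $\ell_n/n\to\rho$. Then
$$C(\boldsymbol\ell)\le\mathcal R_A(\rho),\qquad\text{and}\qquad C(\boldsymbol\ell)\ge\mathcal R_Y(\rho)\ \text{ if }\rho<H_{\rm priv}.$$
If $V_S(z|x,s)>0$ for all $x\in\mathcal X_D$, $s$ and $z$, then
$$C(\boldsymbol\ell)=\mathcal R_A(\rho)\qquad\text{for every }\rho\ne\max_xH(A|Z,X=x).$$

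Part 2 of Theorem 1 follows from Theorem 3, since $H(A|X,Z)\le H(S)$. Part 3 follows from Theorem 2. Indeed, if $2^{\ell_n}/n\not\to0$, the lower bound with $\epsilon=1/4$ excludes $N\ge2$ for small $\lambda$ and infinitely many $n$.

A *transmission code* is a code with disjoint decoding regions, and its rate is $\frac1n\log N$. The logarithmic class separates identification from transmission.

**Proposition 4.** On a logarithmic channel with $\ell=1$, no positive transmission rate is achievable with vanishing error and leakage.

**Remark 1 (Examples).** Let $\mathcal X_D=\{0,1\}$, let $\Xi\sim\mathrm{Bern}(p)$ be independent noise with $0<p<1/2$, and let $h_2$ be the binary entropy function.

- The channel $Y=S^{(1)}X$, $Z=S^{(2)}X$, with a fully supported state $(S^{(1)},S^{(2)})\in\{0,1\}^2$, is fragile.
- Wyner's channel $Y=X\oplus S$, $Z=Y\oplus\Xi$, with $0<P_S(1)<1/2$, is logarithmic.
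- The channel $Z=XS\oplus\Xi$, $Y=SZ$, with $S$ a uniform bit, is linear, and $A$ is equivalent to $S$. Its capacity is $h_2(\frac{1-p}2)$ for $\rho\le h_2(p)$. It decreases linearly towards $h_2(\frac p2)$ as $\rho\uparrow1$, and it is zero for $\rho>1$. Here $H_{\rm priv}=h_2(p)/2$, so the tolerable rate exceeds the private feedback entropy.

**Remark 2 (Sensing).** The class can change with $D$. Let $S$ be a uniform bit, with Hamming distortion. For $x\in\{0,1\}$, let $Y=(x,S)$ and $Z=x$. For a third input, let $Y$ be constant and $Z$ a fair coin. This channel is fragile for $0\le D<1/2$ and logarithmic for $D\ge1/2$. The third input is useless for sensing, but it joins the two components.

## III. Converse Parts

In the first three arguments $Y=g(X,S)$. Under any strategy, $X_t$ is then a function of $S^{t-1}$, so the helper can compute it. We run $f_1$ and $f_2$ on the same states and mark the second run by primes. Put $\Omega_t=(X_t,S_t)$ and $\Omega'_t=(X'_t,S_t)$. Reliability gives
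$$\Pr\{Y^n\ne Y'^n\}\ge P_1(\mathcal D_1)-P_2(\mathcal D_1)\ge1-2\epsilon.\tag{4}$$

### Fragile Channels: Part 4 of Theorem 1

Let $\tau$ be the first time at which $\kappa(X_t,\cdot)$ and $\kappa(X'_t,\cdot)$ differ as functions of the state. If there is no such time, fragility gives $Y^n=Y'^n$. The event $\{\tau=t\}$ is determined by $S^{t-1}$. Hence, by (4), the sequences $(\kappa(\Omega_t))_t$ and $(\kappa(\Omega'_t))_t$ differ with probability at least $p_*(1-2\epsilon)$.

The helper applies a shared, uniformly random Boolean function to the first sequence and sends the result. The wiretapper applies the same function to the component sequence determined by $Z^n$. The two bits always agree under identity 1. Under identity 2 they disagree with probability $1/2$ whenever the sequences differ. Therefore
$$\delta\ge p_*(1-2\epsilon)/2,$$
which excludes $N\ge2$ for small $\lambda$. ∎

### The Lower Bound in Theorem 2

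Now let $\tau$ be the first time with $X_t\ne X'_t$. By (4), some pair $x\ne x'$ occurs at time $\tau$ with probability at least $(1-2\epsilon)/|\mathcal X_D|^2$. By (3), there are a state $s$ and a map $\chi:\mathcal Z\to\{\pm1\}$ such that
$$\bar\chi(x,s)-\bar\chi(x',s)\ge2\gamma,\qquad\text{where }\ \bar\chi(\omega):=\sum_zV_S(z|\omega)\chi(z).$$
The event $\mathcal E=\{\tau\le n,\ \Omega_\tau=(x,s),\ \Omega'_\tau=(x',s)\}$ has probability at least $p_*(1-2\epsilon)/|\mathcal X_D|^2$.

Split $\{1,\dots,n\}$ into at most $2^\ell-1$ blocks of length at most $w=\lceil n/(2^\ell-1)\rceil$, and put $\theta=w^{-1/2}$. The helper and the wiretapper share independent uniform signs $\xi_t$ and a uniform angle $\alpha$. For a block $I$, define
$$\Phi_I(\omega^n)=\mathbb E\Big[e^{\mathrm i\theta\sum_{t\in I}\xi_t\chi(Z_t)}\,\Big|\,\omega^n,\xi^n\Big]=\prod_{t\in I}\big(\cos\theta+\mathrm i\,\xi_t\bar\chi(\omega_t)\sin\theta\big).$$

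On $\mathcal E$, let $I$ be the block containing $\tau$, and let $\Delta=\Phi_I(\Omega^n)-\Phi_I(\Omega'^n)$. The helper sends $I$ if $\mathcal E$ occurs and $\operatorname{Re}(e^{\mathrm i\alpha}\Delta)>0$. Otherwise he sends a blank, and the wiretapper rejects. On receiving $I$, she accepts with probability
$$\tfrac12+\tfrac12\cos\Big(\alpha+\theta\sum_{t\in I}\xi_t\chi(Z_t)\Big).$$
Subtracting her acceptance probabilities under the two identities, and averaging over $\alpha$, gives
$$\delta\ge\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal E}(\operatorname{Re}e^{\mathrm i\alpha}\Delta)^+\big]=\tfrac1{2\pi}\,\mathbb E\big[\mathbf 1_{\mathcal E}|\Delta|\big].$$

Fix states in $\mathcal E$ and all signs except $\xi_\tau$. Put $c=\cos\theta$, $u=\bar\chi(x,s)\sin\theta$ and $u'=\bar\chi(x',s)\sin\theta$. The two possible values of $\Delta$ are
$$\Delta_\pm=a(c\pm\mathrm iu)-a'(c\pm\mathrm iu'),$$
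where $a,a'$ are the products over $I\setminus\{\tau\}$, so that $|a|\ge c^{w-1}$. Eliminating $a'$ yields
$$(c-\mathrm iu')\Delta_+-(c+\mathrm iu')\Delta_-=2\mathrm i\,ac\,(u-u').$$
We have $|c\pm\mathrm iu'|\le1$, $c^w\ge(1-\frac1{2w})^w\ge\frac12$ and $\sin\theta\ge\theta/2$. Consequently $\frac12(|\Delta_+|+|\Delta_-|)\ge\gamma\theta/2$, and
$$\delta\ge\frac{\gamma p_*(1-2\epsilon)}{4\pi|\mathcal X_D|^2\sqrt w}.$$
The bound follows because $w\le3\max\{1,n/2^\ell\}$. ∎

### Proof of Proposition 4

Let the error and the leakage be at most $\lambda\le1/4$. For $x\ne x'$, use (3) to choose $s$ with $\|V_S(\cdot|x,s)-V_S(\cdot|x',s)\|_{\rm TV}\ge\gamma$. The helper bit $\mathbf 1\{X_t=x,X'_t=x',S_t=s\}$, combined with $Z_t$, shows that
$$\gamma p_*\Pr\{X_t=x,X'_t=x'\}\le\lambda.$$
Thus the expected Hamming distance between $Y^n$ and $Y'^n$ is at most $\beta n/4$, where $\beta=4|\mathcal X_D|^2\lambda/(\gamma p_*)$. The same holds for any two messages.

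Run all $N$ strategies on the same states. With probability at least $1/2$, the output of $f_i$ lies in $\mathcal D_i$ and is within distance $\beta n$ of the output of $f_1$. The regions are disjoint, so summing over $i$ bounds $N/2$ by the size of a Hamming ball. For $\beta\le1/2$,
$$N\le2\cdot2^{n(h_2(\beta)+\beta\log|\mathcal Y|)}.$$
The resulting rate bound tends to zero with $\lambda$. ∎

### The Upper Bound in Theorem 3

For $\rho=0$ this is the non-secure converse, so let $\rho>0$. Put $c(x)=H(A|Z,X=x)$. Fix a small $\zeta>0$, and set
$$w=\lceil\zeta n\rceil,\qquad\ell'=\ell_n-\lceil w\log|\mathcal S|\rceil.$$

Consider an $(n,N,\lambda,\lambda,\ell_n)$ code and two identities $i\ne j$. Let $\tau$ be the first $t$ with $f_i^t(Y^{t-1})\ne f_j^t(Y^{t-1})$. The history before $\tau$ has the same law under $P_i$ and $P_j$. In particular, reliability forces $P_i\{\tau\le n\}\ge1-2\lambda$.

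*The attack.* For $m\in\{0,w,2w,\dots\}$ with $m<n$, define the list
$$\Lambda_m(z^m)=\{a^m:P_i(a^m|z^m)\ge2^{-\ell'+\zeta n}\},$$
taken to be empty if $P_i(z^m)=0$. The helper sends the states at times in $(m,m+w]$, together with a shared random $\ell'$-bit hash of $A^m$. Under either identity, the probability that a list member other than $A^m$ has this hash is at most $2^{-\zeta n}$.

The wiretapper rejects unless exactly one list member matches. Otherwise she uses that member and the reported states to compute $x_t=f_i^t(y^{t-1})$ and $y_t=a_t(x_t,z_t)$ recursively. She stops when $f_i$ and $f_j$ prescribe different symbols $x,x'$. She accepts if this happens at a time $t\in(m,m+w]$ and $(S_t,Z_t)\in\mathcal B_{x,x'}$. Here $\mathcal B_{x,x'}$ is a set whose probability under $x$ exceeds its probability under $x'$ by at least $\gamma$.

Unless a false match occurs, her computation is correct up to $\tau$ under both identities. Hence
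$$\gamma\,P_i\{A^m\in\Lambda_m(Z^m),\ m<\tau\le m+w\}\le\lambda+2^{1-\zeta n}.\tag{5}$$

*When the list contains $A^m$.* Under $P_i$, the input $X_t$ is a function of $(A^{t-1},Z^{t-1})$. Therefore
$$-\log P_i(A^m|Z^m)=\sum_{t\le m}-\log P_{A|ZX}(A_t|Z_t,X_t)+\log\prod_{t\le m}\frac{P_i(Z_t|Z^{t-1})}{V(Z_t|X_t)}.$$
By Azuma's inequality, the first term is at most $\sum_{t\le m}c(X_t)+\zeta n$ with probability $1-o(1)$. The product has mean at most one, so its logarithm is at most $\zeta n$ with probability $1-o(1)$. Both estimates are uniform over codes.

Apart from an event of probability $o(1)$, the inequality $\sum_{t\le n}c(X_t)\le\ell'-3\zeta n$ thus implies $A^m\in\Lambda_m(Z^m)$ for all the chosen $m$. Summing (5) over these $m$ gives
$$P_i\Big\{\sum_{t\le n}c(X_t)\le\ell'-3\zeta n\Big\}\le2\lambda+\lceil1/\zeta\rceil\frac\lambda\gamma+o(1)\le\frac14$$
for small $\lambda$ and large $n$.

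*Counting.* Put $\rho'=\rho-\zeta(\log|\mathcal S|+4)$. With probability at least $3/4$, the type of $X^n$ is feasible for $\mathcal R_A(\rho')$. If $\rho>\max_xc(x)$ and $\zeta$ is small, this is impossible, so $N=1$.

Otherwise we count as in [2]. Azuma's inequality, applied to $P_i(Y^n)=\prod_tW(Y_t|X_t)$, shows that with probability at least $2/3$,
$$P_i(Y^n)\ge1/M,\qquad M:=2^{n(\mathcal R_A(\rho')+\zeta)}.$$
Let $\mathcal G_i$ be the set of such sequences in $\mathcal D_i$. It has at most $M$ elements, and
$$P_i(\mathcal G_i)\ge\tfrac23-\lambda>\lambda\ge P_i(\mathcal G_j).$$
The sets $\mathcal G_i$ are therefore distinct, so $N\le(|\mathcal Y|^n+1)^M$. Finally, $\mathcal R_A(\rho')\to\mathcal R_A(\rho)$ as $\zeta\downarrow0$, by compactness. ∎

## IV. Direct Part (Achievability) of Theorem 2

We need three lemmas. The first is the standard privacy amplification bound [8], in the form of [5, Eq. (27)], with its atypicality term bounded by Hoeffding's inequality.

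**Lemma 1.** Let $(Y_t,E_t)$ be i.i.d. on a finite set, with $h=H(Y|E)>0$. There is $a>0$ such that, for all large $r$ and every set $\mathcal K$ with $|\mathcal K|\le2^{rh/2}$, some function $K=K(Y^r)\in\mathcal K$ satisfies
$$\|P_{K,E^r}-\mathrm{Unif}(\mathcal K)\times P_{E^r}\|_{\rm TV}\le2^{-ar}.$$

The second is the coloring argument of [2].

**Lemma 2.** Suppose $\Pr\{P_{U_n}(U_n)\le2^{-nR'}\}\to1$. Fix $0<R<R'$ and $k$. For large $n$ there are $\lceil2^{2^{nR}}\rceil$ maps $T_i$ into $\{0,1\}^k$ such that $\Pr\{T_i(U_n)=T_j(U_n)\}\le2^{1-k}$ for all $i\ne j$.

*Proof.* Choose all values independently and uniformly. For a fixed pair, consider the total mass of the colliding points $u$ with $P_{U_n}(u)\le2^{-nR'}$. By Hoeffding's inequality, it exceeds $\frac32\,2^{-k}$ with probability at most $\exp(-2^{nR'-2k-1})$. Take a union bound over the pairs. The remaining points have mass $o(1)$. ∎

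The third says that a test of the wiretapper depends little on a typical coordinate, except through its component. Let $\mu=\mathrm{Unif}(\mathcal X_D)\times P_S$. On $L^2(\mu^m)$, let $\Pi_t$ be the orthogonal projection that averages coordinate $t$ within its component.

**Lemma 3.** There is a constant $\Gamma$, depending only on the channel, such that for every $m$ and every $\psi:\mathcal Z^m\to[0,1]$, the function $F(\omega^m)=\sum_{z^m}V_S^m(z^m|\omega^m)\psi(z^m)$ satisfies
$$\sum_{t=1}^m\|F-\Pi_tF\|^2\le\Gamma.$$

*Proof.* Let $\mathsf T:L^2(\mu V_S)\to L^2(\mu)$ be conditional expectation, so that $F=\mathsf T^{\otimes m}\psi$. The operator $\mathsf{TT}^*$ is a positive semidefinite reversible Markov kernel whose communicating classes are the components. Its eigenspace for eigenvalue one consists of the functions of $\kappa$. Its other eigenvalues lie in $[0,\vartheta]$ for some $\vartheta<1$.

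Put $\mathsf M=\sum_t(\mathrm{Id}-\Pi_t)$. A product eigenfunction with $d$ factors orthogonal to the functions of $\kappa$ has eigenvalue $d$ for $\mathsf M$, and eigenvalue at most $\vartheta^d$ for $(\mathsf{TT}^*)^{\otimes m}$. Since $\|\psi\|\le1$,
$$\sum_t\|F-\Pi_tF\|^2=\|\mathsf M^{1/2}\mathsf T^{\otimes m}\psi\|^2\le\|\mathsf M^{1/2}(\mathsf{TT}^*)^{\otimes m}\mathsf M^{1/2}\|\le\max_{d\ge0}d\vartheta^d.\qquad∎$$

We now construct the code. Choose $k$ with $2^{1-k}\le\epsilon/2$. Take $x_0,x_1$ from Definition 3 and a state $s_0$ with
$$g(x_0,s_0)\ne g(x_1,s_0)=:y_1.$$
Let $\sigma$ be the permutation of $\mathcal X_D$ that exchanges $x_0$ and $x_1$. Put $w=\lfloor\beta n\rfloor$, where the small constant $\beta>0$ is fixed below.

### Phase I: Common Randomness and Tag

The encoder repeats an input that maximizes $H(Y|X=x)$, using all channel uses not needed later. Let $U_n$ be the resulting output sequence. The tag of identity $i$ is $T_i(U_n)$, given by Lemma 2.

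### Phase II: Key Generation

Phase III will have rounds $r=1,\dots,r_0$, where $r_0=\lfloor\sqrt w\rfloor$. Round $r$ consists of $k$ segments of length $\lceil w/r^2\rceil$. The total length is $m\le3kw$.

The key $K$ specifies a mask $\bar X^m\in\mathcal X_D^m$ and one *active* position in each segment. It takes at most $(2|\mathcal X_D|)^m$ values. The encoder repeats an input with $H(Y|Z,X=x)>0$ for $\Theta(w)$ uses, and both terminals apply Lemma 1 with $E=Z$. Write $\bar Z$ for the wiretapper's outputs in this phase. The extraction error is $\eta=2^{-\Omega(w)}$.

### Phase III: Hiding the Tag

The encoder loads the tag into registers $b_1,\dots,b_k$. At inactive positions it sends $\bar X_t$. At the active position of the $v$-th segment of each round, it performs
$$X_t=\sigma^{b_v}(\bar X_t),\qquad b_v\leftarrow b_v\oplus\mathbf 1\{Y_t=y_1\}.\tag{6}$$

The receiver knows $K$ and $Y_t$, so it can undo every update. On the other hand, if $\bar X_t=x_0$ and $S_t=s_0$, then (6) sets $b_v$ to zero whatever its previous value. Thus, for a typical state sequence, the registers soon forget the tag.

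### Phase IV: Public Announcement

The final register content $B\in\{0,1\}^k$ is sent with an ordinary channel code of constant length $q$ and maximal error at most $\epsilon/2$. Such a code exists by (1).

### Reliability Analysis

The receiver decodes $B$, undoes the updates, and accepts $j$ if the result equals $T_j(U_n)$. Both error probabilities are at most $\epsilon/2+2^{1-k}\le\epsilon$.

### Security Analysis

We give the wiretapper all variables of Phase I, the states of Phase IV, and $B$. She can then simulate her Phase IV outputs. Condition on the first two items, whose law does not depend on the identity. It remains to compare two fixed tags, which we may assume distinct, when $L$ is an arbitrary function of the states in Phases II and III.

Run both tags on the same states and the same $\bar Z$. Let $\Omega,\Omega'$ be the sequences of input–state pairs in Phase III, and let $B,B'$ be the final words. These variables, like $K$ and $L$, are functions of the states.

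The law of $(K,\bar Z,S^m)$ is within $\eta$ of the *ideal* law, under which the three are independent and $K$ is uniform. Under the ideal law, each of $\Omega,\Omega'$ has law $\mu^m$ and is independent of $\bar Z$ and the active positions. This holds because each register depends only on the past, and $\sigma$ preserves the uniform distribution.

Let $\nu$ be the first round after which all registers agree in the two runs, with $\nu=\infty$ if there is none. Registers that agree continue to agree. With $p_0=p_*/|\mathcal X_D|$, the observation after (6) gives
$$\Pr\{\nu\ge r\}\le k(1-p_0)^{r-1}+\eta,\qquad1\le r\le r_0+1.\tag{7}$$

Fix a test $\psi((L,B),\bar Z,Z^m)\in[0,1]$. For $l\in\{0,1\}^{\ell+k}$, put
$$F_l(\omega^m)=\sum_{z^m}V_S^m(z^m|\omega^m)\,\psi(l,\bar Z,z^m).$$
The advantage of the test is $\mathbb E[F_{(L,B)}(\Omega)-F_{(L,B')}(\Omega')]$.

Let $J_r$ be the set of active positions in the first $r$ rounds, and define
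$$G_{l,r}=F_l-\Big(\prod_{t\in J_r}\Pi_t\Big)F_l.$$
On $\{\nu=r\}$ we have $B=B'$. Moreover, $\Omega$ and $\Omega'$ agree outside $J_r$ and have the same components inside $J_r$. The projected function therefore takes the same value at both, and on this event
$$|F_{(L,B)}(\Omega)-F_{(L,B')}(\Omega')|\le\Big(\sum_lG_{l,r}(\Omega)^2\Big)^{1/2}+\Big(\sum_lG_{l,r}(\Omega')^2\Big)^{1/2}.\tag{8}$$
The right-hand side no longer involves the helper. It depends only on $(K,\bar Z,S^m)$.

Since the projections commute, $\|G_{l,r}\|^2\le\sum_{t\in J_r}\|F_l-\Pi_tF_l\|^2$. Under the ideal law, each position belongs to $J_r$ with probability at most $r^2/w$. Lemma 3 and the bound $|G_{l,r}|\le1$ now give, under the actual law,
$$\mathbb E\,G_{l,r}(\Omega)^2\le\Gamma r^2/w+\eta,\tag{9}$$
and likewise for $\Omega'$. By (8), (9) and the Cauchy–Schwarz inequality, the advantage is at most
$$\Pr\{\nu>r_0\}+2\sum_{r=1}^{r_0}\sqrt{\Pr\{\nu\ge r\}}\,\sqrt{2^{\ell+k}\big(\Gamma r^2/w+\eta\big)}.$$
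By (7), the first term is $o(w^{-1/2})$ and $\sum_{r\le r_0}r\sqrt{\Pr\{\nu\ge r\}}=O(1)$. Also $\eta\le1/w$ for large $n$. The leakage is therefore $O(\sqrt{2^\ell/w})$, uniformly in $\ell$.

### Distortion Analysis and Rate Computation

All inputs lie in $\mathcal X_D$, so the sensing constraint holds. Phases II–IV take $O(\beta n)$ channel uses. For small enough $\beta$, the law of large numbers shows that Phase I satisfies the hypothesis of Lemma 2 with some $R'>R$. Since $w=\lfloor\beta n\rfloor$ and leakage never exceeds one, Theorem 2 follows. ∎

### Immune Channels: Part 1 of Theorem 1

Keep Phases I and IV, and give the wiretapper all states. We replace Phases II and III by $O(\sqrt n)$ channel uses.

If $H(Y|S,Z,X=x)>0$ for some $x$, apply Lemma 1 with $E=(S,Z)$ to obtain a $k$-bit key. Let $B$ be the tag padded with this key. The leakage is at most twice the extraction error.

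Otherwise $Y=g(X,S,Z)$, and two distinct inputs $x_0,x_1$ give the same law of $(S,Z)$. Since they are not duplicates, some pair $(s,z)$ of positive probability has $g(x_0,s,z)\ne g(x_1,s,z)=:y_1$. For each tag bit $b$, repeat the following $\lceil\sqrt n\rceil$ times: send $x_b$ and replace $b$ by $b\oplus\mathbf 1\{Y_t=y_1\}$.

The pairs $(S_t,Z_t)$ are i.i.d. with a law that does not depend on the tag, so two tags can be run on the same pairs. An occurrence of $(s,z)$ resets the register in both runs. The final words thus agree with probability $1-o(1)$, and the leakage vanishes. Reliability and rate are as before. ∎

## V. Achievability of Theorem 3 via Seeded Hashing

Let $\Theta=Y$, or let $\Theta=A$ if $V_S$ is strictly positive. Suppose that $\rho<\max_xH(\Theta|Z,X=x)$ and $0<R<\mathcal R_\Theta(\rho)$. By mixing an optimal input law with a maximizer of $H(\Theta|Z,X=x)$, we obtain $P_X$ and $\zeta>0$ such that
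$$H(Y|X)>R,\qquad H(\Theta|X,Z)>\rho+3\zeta.$$

### Phase I: A Seed Unknown to the Helper

The encoder repeats an input with $H(Y|S,X=x)>0$ for $r=\lceil n^{2/3}\rceil$ uses. Lemma 1 with $E=S$ gives a seed $(K_1,K_2)$ that is asymptotically uniform and independent of the states. Here $K_1$ has $\lceil n^{3/5}\rceil$ bits, and $K_2=(\alpha_1,\alpha_2)\in\mathbb F^2$, where $\mathbb F$ is the field with $2^{\lceil\sqrt n\rceil}$ elements. The wiretapper may know the seed.

### Phase II: Common Randomness with Sparse Probing

Let $m=n-r-q$, and fix $\bar x^m$ with type tending to $P_X$. Consider independent inputs, where $X_t=\bar x_t$ with probability $1-n^{-1/2}$ and $X_t$ is uniform on $\mathcal X_D$ otherwise. Up to mass $o(1)$, this law is carried by $2^{O(\sqrt n\log n)}$ sequences. By rounding probabilities, a function of a uniform $K_1$ approximates it within $o(1)$ in total variation. The encoder sends this function of $K_1$.

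Put $U_n=(X^m,Y^m)$. Since $P_{U_n}(U_n)\le W^m(Y^m|X^m)$, Lemma 2 supplies tags $T_i(U_n)$ at rate $R$.

### Phase III: Hash Protection

Embed $\mathcal Y$ in $\mathbb F$, and let $h(y^m)$ be the first $k$ coordinates of $\alpha_2\sum_ty_t\alpha_1^t$ in a fixed binary basis. For uniform $K_2$, distinct $y^m,\tilde y^m$ and any word $v$,
$$\Pr\{h(y^m)\oplus h(\tilde y^m)=v\}\le2^{-k}+m/|\mathbb F|,\tag{10}$$
because the difference polynomial has at most $m$ roots. The encoder announces $B=T_i(U_n)\oplus h(Y^m)$ as in Section IV. The receiver removes the pad, and reliability and distortion follow as before.

### Security Analysis

Give the wiretapper $X^m$, $K_2$, $B$ and the states of Phases I and III. She can then simulate her outputs in those two phases. At a cost of $o(1)$, we may assume that $X^m$ has exactly the product law above, that $K_2$ is uniform, and that $X^m$, $K_2$ and the states are independent. Condition on the states of Phases I and III, so that $L=\phi(S^m)$. All estimates below are uniform in $\phi$.

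Put $E=(L,X^m,Z^m)$. Let $\tilde S^m$ be a conditionally independent copy of $S^m$ given $E$. Define $\tilde A^m$ and $\tilde Y^m$ from $(X^m,\tilde S^m,Z^m)$. By (10) and the Cauchy–Schwarz inequality, for every identity,
$$\|P_{B,K_2,E}-\mathrm{Unif}\times P_{K_2,E}\|_{\rm TV}\le\tfrac12\sqrt{2^k\big(\Pr\{Y^m=\tilde Y^m\}+m/|\mathbb F|\big)}.$$
The law of $(K_2,E)$ does not depend on the identity. It therefore suffices to show that $\Pr\{Y^m=\tilde Y^m\}\to0$.

With probability $1-o(1)$,
$$P(\Theta^m|X^m,Z^m)\le2^{-\ell_n-2\zeta n},\qquad P(L|X^m,Z^m)\ge2^{-\ell_n-\zeta n}.\tag{11}$$
The first bound is the law of large numbers. The second holds because $L$ has at most $2^{\ell_n}$ values. For every sequence $v^m$, we also have
$$\Pr\{\tilde\Theta^m=v^m|E\}\le\frac{\Pr\{\Theta^m=v^m|X^m,Z^m\}}{P(L|X^m,Z^m)}.\tag{12}$$
For $\Theta=Y$, these bounds give $\Pr\{Y^m=\tilde Y^m\}\le2^{-\zeta n}+o(1)$, as required.

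Now let $\Theta=A$, and put $v_*=\min V_S(z|x,s)>0$. Every value of $A$ has conditional probability at least $p_*v_*$ given any $(x,z)$. Changing at most $n^{3/4}$ letters of $A^m$ therefore multiplies $P(A^m|X^m,Z^m)$ by at most $2^{o(n)}$, and there are $2^{o(n)}$ such changes. By (11) and (12), the Hamming distance satisfies
$$\Pr\{d_H(A^m,\tilde A^m)\le n^{3/4}\}\to0.\tag{13}$$

Given $(S^m,\tilde S^m)=(s^m,\tilde s^m)$, the probability of $(x^m,z^m)$ is proportional to
$$\frac{P(x^m)\,V_S^m(z^m|x^m,s^m)\,V_S^m(z^m|x^m,\tilde s^m)}{\sum_{u^m:\,\phi(u^m)=\phi(s^m)}P_S^m(u^m)\,V_S^m(z^m|x^m,u^m)}.$$
Changing one pair $(x_t,z_t)$ multiplies this expression by at least $v_*^3n^{-1/2}/|\mathcal X_D|$. Hence, even given all other pairs, $(X_t,Z_t)$ takes each value with probability at least $c'n^{-1/2}$, for a constant $c'>0$.

Wherever $A_t\ne\tilde A_t$, at least one of these values gives $Y_t\ne\tilde Y_t$. Together with (13), this yields
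$$\Pr\{Y^m=\tilde Y^m\}\le(1-c'n^{-1/2})^{n^{3/4}}+o(1)\to0.$$
Thus $R$ is achievable. With the converse in Section III, this proves Theorem 3 and completes the proof of Theorem 1. ∎

**Remark 3.** The condition $H(Y|S,X=x)>0$ was used only to produce the seed. A randomized encoder could generate the seed locally and announce it in $o(n)$ channel uses. The fragile and logarithmic classes therefore arise only because the encoder is deterministic.

## VI. Conclusion and Future Work

For finite channels with positive transmission capacity and positive private feedback entropy, we classified how much state information secure deterministic ID can withstand. Positive rates are excluded by one bit, by $\log n$ bits, by linearly many bits, or never. In the logarithmic class we found the optimal leakage up to constant factors. In the linear class, for strictly positive $V_S$, we found the capacity at every side-information rate except the one at which it drops to zero.

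The exact trade-off for general linear channels with zeros in $V_S$ remains open, since the bounds in Theorem 3 need not meet. It would also be interesting to study a helper who must send each bit causally.
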